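\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\allowdisplaybreaks
\title{\bf A Uniform Improvement of the Feature-versus-Group Knockoff Filter with a Correction of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group knockoffs can be used to select individual features among strongly correlated ones. The feature-versus-group (FVG) filter of Gu, Chen and He does so with false discovery rate (FDR) control, provided that the target level is divided by $1.93$. Under the same assumptions, we construct a randomized filter that controls the FDR in finite samples, always retains every FVG discovery, and has correction factor at most $\min\{1.93,\,1+C\sqrt{\Delta/\tau}\}$. Here $\tau$ is the estimated number of false discoveries, $\Delta$ bounds the influence of one group, and $C$ is an absolute constant. We prove that the order $\sqrt{\Delta/\tau}$ is optimal among cutoff rules. In particular, the uncorrected FVG filter and the naive filter of the same authors both fail to control the FDR, at every target level. We also find the exact worst-case FDR inflation under any increasing deterministic correction of the row counts, and deduce that no valid one has a factor tending to one. Since our $C$ is large, we give a second filter with small constants, whose gain holds with high probability.
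\end{abstract}

\section{Introduction}

\subsection{Selecting Features with Group Knockoffs}

Knockoff filters \citep{BC15,CFJL18} select features with FDR control by comparing each feature with a synthetic control. They lose power when features are strongly correlated, as neighboring genetic variants are. Group knockoffs \citep{DB16} recover the power but report whole groups. \citet{GCH24} proposed to keep the group knockoffs and compute one statistic $W_j$ per feature, so that only the most promising members of a group are reported. The difficulty is that the signs in a null group can only be flipped together, so the martingale argument behind the ordinary knockoff filter does not apply.

\subsection{Existing Approaches and Their Limitations}

\citet{GCH24} give two main filters. Their naive filter uses one threshold for all features and comes without a guarantee. Their FVG filter arranges the statistics in rows, each containing at most one feature per group, and gives each row a share of the error budget. Their main result (their Theorem 2) is that this filter controls the FDR at level $\alpha$ when the total budget is $\alpha/1.93$. They regard the factor as technical and omit it in their experiments. Their variant based on the $e$-values of \citet{RB24} also gives up a constant factor, because it thresholds each row at level $\alpha/2$.

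The number $1.93$ comes from a maximal inequality of \citet{KS19}, which is also used by \citet{Sesia20} and \citet{LM21}. A similar factor appears in the bound of \citet{BS25} for the Benjamini--Hochberg procedure with independent compound $p$-values, where some constant inflation is unavoidable; see \citet{IR26} for a censored procedure that avoids it. Independence of the $p$-values is not available here. \citet{Zhang26} studies the ordinary knockoff threshold under dependence. We know of no earlier work that decides whether the FVG factor is needed, or that removes it asymptotically while keeping finite-sample control.

\subsection{Our Contribution}

Our main result, Theorem \ref{thm:main}, gives a filter with $\FDR\le\alpha$ whose rejection set contains that of the FVG filter on every dataset and for every value of the auxiliary randomness. Its correction factor tends to one at a square-root rate. Two negative results explain its form. Theorem \ref{thm:det} shows that no increasing deterministic correction of the row counts can have a factor tending to one, and Theorem \ref{thm:lower} shows that the rate cannot be improved. Theorem \ref{thm:simple} gives a simpler filter with much smaller constants, which gives up the sure containment. Both new filters also provide valid versions of the naive filter, which needs no budgets.

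The proofs borrow three ideas. We transfer false discoveries to negative statistics, as in the leave-one-out argument of \citet{BCS20}. We sum over cutoffs with a harmonic bound, as in \citet{BY01}. We stabilize the cutoff with noise scaled to the influence of one group, as in differential privacy \citep{DMNS06}. Randomization has also been used to improve other multiple testing procedures under dependence \citep{XR23}.

Section \ref{sec:method} states the filters and the theorems, Section \ref{sec:example} compares the filters on an example, and Section \ref{sec:disc} discusses limitations. Proofs are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Problem Statement}

We use the setting of \citet{GCH24}. Features $X_1,\ldots,X_p$ are partitioned into groups $B_1,\ldots,B_K$, and $k(j)$ denotes the group of feature $j$. From i.i.d.\ observations of $(\mathbf X,Y)$ we test
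\[
H_j:\ X_j\perp Y\mid \mathbf X_{-B_{k(j)}},\qquad j=1,\ldots,p.
\]
Let $\cH$ index the true hypotheses. A rejection set $\cR$ has $\FDP=|\cR\cap\cH|/(1\vee|\cR|)$ and $\FDR=\E(\FDP)$. The target level is $\alpha\in(0,1)$.

Call group $k$ null if $\mathbf X_{B_k}\perp Y\mid\mathbf X_{-B_k}$. The assumptions are as follows.
\begin{itemize}
\item If $H_j$ is true, then group $k(j)$ is null.
\item The knockoffs satisfy $\widetilde{\mathbf X}\perp Y\mid\mathbf X$, and swapping any $\mathbf X_{B_k}$ with $\widetilde{\mathbf X}_{B_k}$ preserves the law of $(\mathbf X,\widetilde{\mathbf X})$.
\item This swap changes the vector of statistics $W=(W_1,\ldots,W_p)$ into $W^k$, in which the signs on $B_k$ are reversed and all other entries are unchanged.
\end{itemize}
The last condition holds for the statistics of \citet{GCH24}. Swapping a null group preserves the law of $(\mathbf X,\widetilde{\mathbf X},Y)$, so
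\begin{equation}\label{eq:flip}
W^{k(j)}\overset{d}{=}W\qquad\text{for all }j\in\cH .
\end{equation}
Our validity proofs use only \eqref{eq:flip}.

\subsection{Scores and Cutoffs}

Let $\cC_1,\ldots,\cC_L$ be disjoint nonempty subsets of $\{j:W_j\ne0\}$, called classes, with budgets $v_l>0$ satisfying $\sum_lv_l\le1$. Classes and budgets may depend on $(|W_1|,\ldots,|W_p|)$. Put
\[
N_l(t)=\#\{j\in\cC_l:W_j\le-t\},\qquad
\phi_l(t)=\max_k\#\{j\in\cC_l\cap B_k:|W_j|\ge t\}.
\]
The score of a feature $j\in\cC_l$ with $W_j>0$ is
\[
q_j=\frac{\phi_l(W_j)+N_l(W_j)}{v_l},
\]
and every other feature has $q_j=\infty$. For a cutoff $\tau\ge0$ let
\[
\cR(\tau)=\{j:q_j\le\tau\},\qquad R(\tau)=|\cR(\tau)|,\qquad V(\tau)=|\cR(\tau)\cap\cH|.
\]
The cutoff $\tau$ serves as an estimate of $V(\tau)$. We write $q_j(W)$ and $R(\tau;W)$ when the argument matters. Finally, let
\[
\Delta=\max_l\phi_l(0)/v_l ,
\]
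with $\Delta=1$ if there are no classes. Two choices recover the existing filters.

\begin{itemize}
\item[$\diamond$] \textbf{Row scores.} The class $\cC_l$ contains the feature with the $l$-th largest nonzero $|W_j|$ in each group, with ties broken by index. Then $\Delta=\max_l1/v_l$. The FVG filter maximizes the size of $\cR=\bigcup_l\{j\in\cC_l:W_j\ge t_l\}$ subject to
\begin{equation}\label{eq:fvg}
b\bigl(1+N_l(t_l)\bigr)\le v_l\alpha(1\vee|\cR|)\quad\text{whenever }\max_{j\in\cC_l}|W_j|\ge t_l,
\end{equation}
with $b(m)=1.93m$. Every feasible $\cR$ lies in $\cR(\alpha|\cR|/1.93)$, and $\cR(\tau)$ is feasible if $1.93\tau\le\alpha R(\tau)$. The solution is therefore $\cR(\tau_{\rm FVG})$, where
\[
\tau_{\rm FVG}=\max\{\tau\ge0:1.93\,\tau\le\alpha R(\tau)\}.
\]
\item[$\diamond$] \textbf{Pooled scores.} There is one class, containing all nonzero statistics, and $v_1=1$. Then $\Delta$ is the largest number of nonzero statistics in a group. The naive filter uses the largest $\tau$ with $\tau\le\alpha R(\tau)$.
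\end{itemize}

The scores have two deterministic properties, proved in Appendix \ref{app:basic}.

\begin{lem}\label{lem:basic}
Let $q_j^*=q_j(W^{k(j)})$. For all $W$, $k$ and $\tau\ge0$,
\begin{align}
\#\{j:q_j^*\le\tau\}&\le\tau,\label{eq:count}\\
R(\tau+\Delta;W^k)&\ge R(\tau;W)-\Delta.\label{eq:stable}
\end{align}
\end{lem}

\subsection{Why the Correction Cannot Be Dropped}

Let $G_1,G_2,\ldots$ be i.i.d.\ with $\PP(G_1=r)=2^{-r-1}$ for $r=0,1,\ldots$, and let $S_m=G_1+\cdots+G_m$. Thus $S_m$ counts the heads before the $m$-th tail of a fair coin. Define
\[
\kappa=\E\sup_{m\ge1}S_m/m.
\]
\citet{KS19} proved that $\kappa\le1.93$. Our filter needs an explicit gap below $1.93$, so we include a short proof of the following bound in Appendix \ref{app:kappa}.

\begin{lem}\label{lem:kappa}
$1.5\le\kappa<1.923$.
\end{lem}

\begin{thm}\label{thm:det}
Let $b:\{1,2,\ldots\}\to(0,\infty)$ be strictly increasing. For the filter \eqref{eq:fvg}, the supremum of $\FDR/\alpha$ over all models, budgets and levels equals
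\[
\E\sup_{m\ge1}S_m/b(m).
\]
The supremum is the same if only equal budgets are allowed. Consequently, $b(m)=cm$ always controls the FDR if and only if $c\ge\kappa$, and no $b$ with $\liminf_m b(m)/m\le1$ always controls it.
\end{thm}

The proof, in Appendix \ref{app:det}, uses many rows and small $\alpha$. The next result applies at each fixed level, already to groups of size two, and also to randomized filters.

\begin{thm}\label{thm:lower}
Fix $\alpha\in(0,1)$, an even integer $\Delta\ge2$ and $M>0$. Use either row scores with equal budgets or pooled scores. There is a model with this value of $\Delta$ in which the following holds. If a possibly randomized rejection set of the form $\cR(\widehat\tau)$ almost surely contains $\cR(\tau)$ for every $\tau\ge M$ with
\[
\bigl(1+0.01\sqrt{\Delta/\tau}\bigr)\,\tau\le\alpha R(\tau),
\]
then $\FDR>\alpha$.
\end{thm}

The proof is in Appendix \ref{app:lower}. The naive filter and the FVG filter without its factor both have this containment property. Hence neither controls the FDR in general, at any level.

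\subsection{Multiscale FVG Filter}

The examples behind Theorem \ref{thm:det} make the selected cutoff react to the sign of a single group. We limit this reaction by perturbing the stopping rule independently on each scale of $\tau$. The perturbations are bounded, so the containment guarantee holds for every draw. Throughout, $\max\emptyset=0$.

\begin{algorithm}[ht]
\caption{Multiscale FVG filter.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Scores $q_1,\ldots,q_p$, the number $\Delta$ and the level $\alpha$.
\STATE Set $\tau_0=\tau_{\rm FVG}$ for row scores, and $\tau_0=0$ for other scores.
\STATE Set $\epsilon=2\times10^{-6}$. For $i\ge1$, set $\epsilon_i=2^{-i}\epsilon$, $m_i=4^i\Delta/\epsilon$ and $\lambda_i=e^{-42\epsilon_i}$.
\STATE Draw i.i.d.\ $\xi_1,\ldots,\xi_p$, independent of the data, with $\PP(\xi_i>u)=(1-u)^2$ on $[0,1]$.
\STATE For $i=1,\ldots,p$, compute $\tau_i=\tau_i(W,\xi_i)$, where
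\[
\tau_i(W,u)=\max\bigl\{\tau\ge m_i:\ \tau+2^{-i}m_iu\le\min\{\lambda_i\alpha R(\tau;W),\,5m_i\}\bigr\}.
\]
\STATE \textbf{Output:} $\cR(\tau_I)$, where $I=\max\{i\ge1:\tau_i>0\}$.
\end{algorithmic}
\end{algorithm}

The maxima exist because $R$ is nondecreasing and right-continuous. Only the $O(\log p)$ scales with $m_i\le p$ need to be examined.

\begin{thm}\label{thm:main}
For any classes and budgets, Algorithm \ref{alg:main} has $\FDR\le\alpha$. With row scores, its output always contains $\cR(\tau)$ for every $\tau>0$ such that
\begin{equation}\label{eq:main}
\min\bigl\{1.93,\ 1+1500\sqrt{\Delta/\tau}\bigr\}\,\tau\le\alpha R(\tau).
\end{equation}
In particular, it always contains the rejection set of the FVG filter. With other scores, the same containment holds for every $\tau\ge2\times10^6\Delta$ satisfying \eqref{eq:main}.
\end{thm}

The proof is in Appendix \ref{app:main}. Theorems \ref{thm:lower} and \ref{thm:main} together show that the smallest margin $\alpha R(\tau)-\tau$ at which a valid cutoff rule can promise to reject $\cR(\tau)$ has order $\sqrt{\Delta\tau}$ for large $\tau/\Delta$.

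\subsection{A Single-draw Filter with Small Constants}

The constant in \eqref{eq:main} is large because the cost of retaining all FVG discoveries is paid out of the small gap between $\kappa$ and $1.93$. Algorithm \ref{alg:simple} drops that requirement.

\begin{algorithm}[ht]
\caption{Single-draw filter.}\label{alg:simple}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Scores $q_1,\ldots,q_p$, the number $\Delta$ and the level $\alpha$.
\STATE Draw $Z\sim|N(0,1)|$, independent of the data.
\STATE Set $x(\tau)=\frac{\alpha}{1+\alpha}\{R(\tau)+\tau\}$ and $H(s,z)=(s-z\sqrt{5\Delta s}-3\Delta)_+$.
\STATE \textbf{Output:} $\cR(\widehat\tau)$, where $\widehat\tau=\max\{\tau\ge0:\tau\le H(x(\tau),Z)\}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:simple}
For any classes and budgets, Algorithm \ref{alg:simple} has $\FDR\le\alpha$. Its output contains $\cR(\tau)$ whenever
\[
\tau+(1+\alpha)\bigl\{Z\sqrt{5\Delta\,\alpha R(\tau)}+3\Delta\bigr\}\le\alpha R(\tau).
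\]
\end{thm}

The proof is in Appendix \ref{app:simple}.

\begin{rmk}
In Theorems \ref{thm:main} and \ref{thm:simple}, $\Delta$ may be replaced by any function of the magnitudes that is at least $1$ and satisfies \eqref{eq:stable}. This helps when the last rows are short and have tiny budgets. Counting every feature below row $L_0$ as lost in the proof of Lemma \ref{lem:basic} shows that $\Delta=\max_{l\le L_0}v_l^{-1}+\sum_{l>L_0}|\cC_l|$ is allowed for row scores.
\end{rmk}

\section{A Worked Comparison}\label{sec:example}

Take $\alpha=0.1$ and two rows with equal budgets, so that $\Delta=2$. Suppose that each row, in decreasing order of magnitude, consists of $0.03r-1$ negative statistics followed by $r/2$ positive ones. All $r$ positive statistics then have score $0.06r$.

The FVG filter rejects nothing, whatever $r$ is, because $1.93\times0.06>0.1$. Algorithm \ref{alg:simple} rejects all $r$ features when $Z\le(x-0.06r-6)/\sqrt{10x}$, where $x=1.06r/11$. This has probability about $0.67$, $0.87$ and $0.99$ for $r=1000$, $2000$ and $5000$. Theorem \ref{thm:main} guarantees that Algorithm \ref{alg:main} rejects all of them once $r\ge2\times10^8$.

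\section{Discussions}\label{sec:disc}

A constant-factor correction is necessary for the FVG filter, but it is not necessary for feature-level FDR control with group knockoffs. Randomization reduces it to a square-root margin without losing any FVG discovery, and no cutoff rule can guarantee a margin of smaller order.

The constants in Theorems \ref{thm:lower} and \ref{thm:main} are far apart. Algorithm \ref{alg:main} coincides with the FVG filter on problems of ordinary size, so Algorithm \ref{alg:simple} is the one to try in applications. The latter can be less powerful than the FVG filter when there are few discoveries, and we have not evaluated it on genetic data. Our counterexamples use artificial statistics, so they do not conflict with the control that \citet{GCH24} observed for lasso statistics. Finally, Theorem \ref{thm:lower} concerns sets of the form $\cR(\widehat\tau)$. We do not know whether other rejection sets allow a smaller margin.

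\appendix

\section{Proof of Lemma \ref{lem:basic} and Two Tools}\label{app:basic}

Sign changes do not affect the classes, the budgets or the functions $\phi_l$. If $q_j^*<\infty$, then $W_j<0$ and $j\in\cC_l$ for some $l$. Flipping $B_{k(j)}$ removes at most $\phi_l(|W_j|)$ of the negatives counted by $N_l(|W_j|)$, so $q_j^*\ge N_l(|W_j|)/v_l$. At most $v_l\tau$ negatives in $\cC_l$ satisfy $N_l(|W_j|)\le v_l\tau$, since the one of smallest magnitude counts them all. Summing over $l$ gives \eqref{eq:count}.

Flipping $B_k$ raises each score outside $B_k$ by at most $\Delta$. The set $\cR(\tau;W)$ has at most $\sum_l\phi_l(0)\le\Delta\sum_lv_l\le\Delta$ members in $B_k$. This gives \eqref{eq:stable}. \qed

\medskip
We record two tools for later use. First, \eqref{eq:flip} implies that for nonnegative functions $f_j$,
\begin{equation}\label{eq:transfer}
\E\sum_{j\in\cH}f_j(W)\le\E\sum_{j=1}^pf_j(W^{k(j)}).
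\end{equation}
Second, let $h\ge0$ be nondecreasing, and let $x_1,\ldots,x_K\in\{0\}\cup[a,a']$, where $0\le a\le a'$ and $a'>0$. Here and below, terms with a zero denominator are omitted. Then
\begin{equation}\label{eq:harmonic}
\sum_j\frac{\I\{q_j^*\le h(x_{k(j)})\}}{x_{k(j)}}\le\frac{h(a')}{a'}+\int_a^{a'}\frac{h(s)}{s^2}\,ds .
\end{equation}
To see this, write $1/x=\int_x^\infty s^{-2}ds$. The number of $j$ with $0<x_{k(j)}\le s$ and $q_j^*\le h(x_{k(j)})$ is zero if $s<a$. By \eqref{eq:count}, it is at most $h(s\wedge a')$ otherwise.

\section{Proof of Lemma \ref{lem:kappa}}\label{app:kappa}

Let $D=\sup_mS_m/m$. The strong law gives $D\ge\max(G_1,1)$, so $\kappa\ge3/2$.

By the Sparre Andersen identity \citep[Section XII.7]{Feller71}, a random walk $(T_m)$ satisfies $\PP(T_m\le0\text{ for all }m)=\exp\{-\sum_m\PP(T_m>0)/m\}$. Applying it to $S_m-mx$ gives
\[
\kappa=1+\int_1^\infty(1-e^{-A(x)})\,dx,\qquad A(x)=\sum_{m\ge1}\frac{\PP(S_m>mx)}{m}.
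\]
For every $g>0$, convexity gives $1-e^{-A}\le(1-g+g\log g)+gA$. We take
\[
g(x)=0.1+0.65(x-1)-0.525(x-2)_+-0.125(x-4)_+,
\]
so that $g(2)=0.75$ and $g=1$ on $[4,\infty)$. With $\Psi(y)=y-\frac34y^2+\frac12y^2\log y$,
\[
\int_1^\infty(1-g+g\log g)\,dx=\frac{\Psi(0.75)-\Psi(0.1)}{0.65}+\frac{\Psi(1)-\Psi(0.75)}{0.125}<0.2781 .
\]

For an integer $k\ge1$, let $J_{m,k}=(m-B)_+$, where $B$ is the number of tails in the first $(k+1)m$ tosses. Then $(S_m-km)_+$ is the number of further tosses needed to see $J_{m,k}$ more tails. Its conditional mean and variance both equal $2J_{m,k}$. Hence
\[
\int_1^\infty A\,dx=\sum_m\frac{2\E J_{m,1}}{m^2},\qquad
M_k:=\int_k^\infty(x-k)A\,dx=\sum_m\frac{\E\{J_{m,k}(2J_{m,k}+1)\}}{m^3}.
\]
With $u_m=\binom{2m}{m}4^{-m}$ we have $\E J_{m,1}=mu_m/2$ and $\E J_{m,1}^2=m/4$. The classical sums $\sum u_m/m=2\log2$ and $\sum u_m/m^2=\pi^2/6-2\log^22$ give $\int_1^\infty A=2\log2$ and $M_1=\pi^2/6-\log^22$. Keeping the first terms of the other two series,
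\[
M_2\ge\frac38+\frac7{128}+\frac{73}{4608}+\frac{201}{32768}+\frac{2289}{819200}>0.4544,\qquad
M_4\ge\frac3{32}+\frac5{1024}>0.0986 .
\]
Thus $\int_1^\infty gA=0.2\log2+0.65M_1-0.525M_2-0.125M_4<0.6447$, and $\kappa<1.9228$. \qed

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

\paragraph{Sign models.}
Fix the groups, the set of null groups and nonzero numbers $w_j$. We first construct a model in which $W_j=w_j$ on non-null groups and $W_j=\varepsilon_{k(j)}w_j$ on null groups, where the $\varepsilon_k$ are independent fair signs.

Take one observation, with all $X_j,\widetilde X_j$ independent standard normal. Let $Y$ be the sum of the $X_j$ in the non-null groups. Call either of the vectors $\mathbf X_{B_k},\widetilde{\mathbf X}_{B_k}$ matched if $Y$ minus its sum equals the sum of some subset of the entries of $(\mathbf X_{-B_k},\widetilde{\mathbf X}_{-B_k})$. Almost surely, $\mathbf X_{B_k}$ is matched exactly when $k$ is non-null, and $\widetilde{\mathbf X}_{B_k}$ is not matched. For $j\in B_k$, let $T_j$ be the indicator that $\mathbf X_{B_k}$ is matched, or that neither vector is matched and $\mathbf X_{B_k}$ has the larger sum. Define $\widetilde T_j$ symmetrically. Then $W_j=w_j(T_j-\widetilde T_j)$ has the required law. These statistics satisfy our assumptions and have the form allowed by \citet{GCH24}.

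\paragraph{Upper bound.}
This is the argument of \citet{GCH24}. Given the magnitudes, the null signs in row $l$ are independent and fair. List them by decreasing magnitude, extend the list to an infinite fair sequence, and let $S_m^{(l)}$ count the positives before its $m$-th negative. Row $l$ has at most $S^{(l)}_{1+N_l(t_l)}$ false discoveries. So \eqref{eq:fvg} gives $\FDP\le\alpha\sum_lv_l\sup_mS_m^{(l)}/b(m)$, and we take expectations.

\paragraph{Lower bound.}
Take $n$ null groups with signs $\varepsilon\in\{\pm1\}^n$. Let $V_m(\varepsilon)$ count the positive entries of $\varepsilon$ preceded by fewer than $m$ negative ones. Let $m^*(\varepsilon)$ maximize $V_m(\varepsilon)/b(m)$ over $1\le m\le n$. We build a sign model in which the filter stops exactly at $m^*(\varepsilon)$.

There are $L=L_1+n2^n+1$ rows, each with budget $1/L$. In decreasing order of magnitude, their signs are as follows.
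\begin{itemize}
\item Each of the first $L_1$ rows has the null entries $\varepsilon_1,\ldots,\varepsilon_n$.
\item For each $\sigma\in\{\pm1\}^n$ and $1\le i\le n$, one row has $i-1$ non-null negatives, then the null entries $\sigma_1\varepsilon_1,\ldots,\sigma_n\varepsilon_n$, then $a_{\sigma,i}$ non-null positives.
\item The last row has, for $i=1,\ldots,n$ in turn, $d_i$ non-null positives and one non-null negative. The null entries $\varepsilon_1,\ldots,\varepsilon_n$ follow.
\end{itemize}
Append non-null negatives to make the rows equally long, and form each non-null group from one non-null entry of every row. Let all magnitudes in a row exceed those in the next. These are then the rows used by the filter.

Let $P_m(\varepsilon)$ count the positives preceded in their own row by fewer than $m$ negatives, and put $r_m=\lceil Lb(m)/\alpha\rceil$. By \eqref{eq:fvg}, the filter rejects these $P_m$ features for the largest $m$ with $P_m\ge r_m$. The $a_{\sigma,i}$ non-null positives are counted in $P_m$ exactly when $\sigma$ and $\varepsilon$ differ in at most $m-i$ places. Hence, for $m\le n$,
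\[
P_m(\varepsilon)=d_1+\cdots+d_m+a_{\varepsilon,m}+e_m(\varepsilon),
\]
where $e_m(\varepsilon)$ is the number of counted null positives plus a sum of some $a_{\sigma,i}$ with $i<m$. The null count does not depend on the $a_{\sigma,i}$ or the $d_i$.

Define recursively
\[
K_m=1+nL+2^n\sum_{i<m}K_i,\qquad a_{\varepsilon,m}=K_m-e_m(\varepsilon)-\I\{m\ne m^*(\varepsilon)\}.
\]
By induction, $e_m\le K_m-1$ and $0\le a_{\varepsilon,m}\le K_m$. Choose the $d_i$ so that $d_1+\cdots+d_m=r_m-K_m$. The $K_m$ do not depend on $\alpha$ and $b$ is strictly increasing, so all $d_i$ are nonnegative for small $\alpha$. Now $P_m=r_m-\I\{m\ne m^*\}$ for $m\le n$. For $m>n$ and small $\alpha$, we have $P_m\le r_n+K_{n+1}<r_m$.

The filter therefore stops at $m^*$, and $\FDP\ge L_1V_{m^*}/r_{m^*}$. Thus
\[
\liminf_{\alpha\to0}\frac{\FDR}{\alpha}\ge\frac{L_1}{L}\,\E\max_{m\le n}\frac{V_m(\varepsilon)}{b(m)}.
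\]
Let $L_1\to\infty$, and then let $n\to\infty$ using monotone convergence. This proves the formula.

Finally, suppose $\liminf b(m)/m\le1$. Then $\sup_mS_m/b(m)\ge1$ almost surely by the strong law. The inequality is strict with positive probability because $G_1$ is unbounded, so the expectation exceeds one. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

It suffices to treat $\Delta=2$. Replacing each feature by $\Delta/2$ features of the same group with the same statistic multiplies all scores and counts by $\Delta/2$, and leaves the FDP unchanged.

\paragraph{The model.}
We use a sign model from Appendix \ref{app:det} with $9n$ null groups of size two, where $n$ is large. The signs in group $k$ are $(\varepsilon_k,-\varepsilon_k)$ for $k\le2n$ and $(\varepsilon_k,\varepsilon_k)$ for $k>2n$. Magnitudes decrease strictly through the two features of group $1$, then those of group $2$, and so on. There are also two batches of positive non-null singletons. The first has size $a$ and lies above all null features. The second has size $a'$ and lies between groups $8n$ and $8n+1$.

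Let $U'=\sum_{2n<k\le8n}\varepsilon_k$. Let $U=\sum_{k\le2n}\varepsilon_k$ for row scores, and $U=0$ for pooled scores. Put $s^2=\mathrm{Var}(U'-U)$, which is $8n$ or $6n$ respectively. For large $n$ we can choose positive integers $a,a'$ with
\[
\alpha(a+2n)=2n+0.03\sqrt n+O(1),\qquad\alpha(a+a'+8n)=8n-s+O(1).
\]
Let $\tau_1=2n$. The common score of the second batch is $\tau_2=8n-U-U'+2$.

\paragraph{Counting false discoveries.}
Let $\mathcal E$ be the event that $|\sum_{i<k\le i'}\varepsilon_k|\le\sqrt{i'-i}\,\log n$ for all $0\le i<i'\le9n$. Hoeffding's inequality gives $\PP(\mathcal E^c)=o(1/n)$. We claim that, uniformly on $\mathcal E$,
\begin{equation}\label{eq:V}
V(\tau_1)=2n+o(\sqrt n),\qquad V(\tau_2)=8n+U'-U+o(\sqrt n).
\end{equation}
For pooled scores this is a direct count, since runs of equal $\varepsilon_k$ have length at most $\log^2n$.

For row scores, let $U_l(i)$ be the sum of the first $i$ null signs in row $l$. Let $2m$ be $\tau_1$ or $\tau_2$, and let $i_0$ be $2n$ or $8n$ accordingly. On $\mathcal E$, row $l$ has an $m$-th negative. Its position $T$ among the null entries satisfies $T-2m=U_l(T)$, so $T=i_0+O(\sqrt n\log n)$. The row therefore contributes
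\[
T-m=m+U_l(i_0)+O(n^{1/4}\log^{3/2}n)
\]
to $V(2m)$. Since $U_1(2n)+U_2(2n)=0$ and $U_1(8n)+U_2(8n)=2U'$, we obtain \eqref{eq:V}.

\paragraph{The FDR.}
Put
\[
\zeta=\frac{U'-U}{s},\qquad\zeta'=\frac{(1+\alpha)U'+(1-\alpha)U}{s},\qquad\Gamma=1+(1-\alpha)\zeta .
\]
On $\mathcal E$ we have $R(\tau_1)=a+V(\tau_1)$ and $R(\tau_2)=a+a'+V(\tau_2)$. By \eqref{eq:V},
\begin{align*}
\alpha R(\tau_1)-\tau_1&=0.03\sqrt n+o(\sqrt n),&V(\tau_1)-\alpha R(\tau_1)&=-0.03\sqrt n+o(\sqrt n),\\
\alpha R(\tau_2)-\tau_2&=s(\zeta'-1)+o(\sqrt n),&V(\tau_2)-\alpha R(\tau_2)&=s\Gamma+o(\sqrt n).
\end{align*}
The margin $0.01\sqrt{2\tau}$ equals $0.02\sqrt n$ at $\tau_1$ and $(0.04+o(1))\sqrt n$ at $\tau_2$. For large $n$, the rejection set therefore contains $\cR(\tau_1)$ on $\mathcal E$. It also contains $\cR(\tau_2)$ if, in addition, $\zeta'>1.02$.

A set $\cR(\widehat\tau)\supseteq\cR(\tau_1)$ is obtained by adding only null features to $\cR(\tau_1)$ if $\widehat\tau<\tau_2$, and to $\cR(\tau_2)$ otherwise. Adding null features cannot lower the FDP. Since $0.12\sqrt n/s<0.05$, it follows that, uniformly on $\mathcal E$,
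\[
\frac{8n}{s}\Bigl(\frac{\FDP}{\alpha}-1\Bigr)\ge\Gamma\,\I(\zeta'>1.02)-(-\Gamma)_+-0.05-o(1).
\]
Off $\mathcal E$, the left side is at least $-O(\sqrt n)$, which costs $o(1)$ in expectation.

The pair $(\zeta,\zeta')$ is bounded in $L^2$. It converges in law to a centered normal pair with $\mathrm{Var}(\zeta)=1$, $\mathrm{Var}(\zeta')\ge1$ and positive covariance. In the limit,
\[
\E\{\Gamma\,\I(\zeta'>1.02)\}\ge\PP(\zeta'>1.02)>0.153,\qquad\E(-\Gamma)_+\le\E(\zeta-1)_+<0.084 .
\]
As $0.153-0.084-0.05>0$, we get $\FDR>\alpha$ for large $n$, uniformly over the filters considered. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first extend the maximal inequality to weights that react little to any one group.

\begin{lem}\label{lem:tilt}
Use row scores. Let $Q$ be a bounded positive function with $Q(W^k)\le e^\eta Q(W)$ for all $W$ and $k$, where $\eta\ge0$. Then
\[
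\E\Bigl\{Q(W)\sup_{\tau>0}\frac{V(\tau)}{\tau}\Bigr\}\le e^\eta\kappa\,\E Q(W).
\]
\end{lem}

\begin{proof}
By \eqref{eq:flip}, applying independent fair flips to the null groups preserves the law of $W$. So we may assume that $W$ arises from a fixed vector by such flips. Reweight the law of the flips by $Q/\E Q$.

List the null features of row $l$ by decreasing magnitude. They belong to distinct groups. Under the new law, each has odds at most $e^\eta$ of being positive given all other flips, and hence also given the earlier signs in the list. The list can therefore be coupled below an infinite i.i.d.\ sign sequence with odds $e^\eta$. Let $S'_m$ count the positives before the $m$-th negative of that sequence, with $S_0'=0$. A null feature of row $l$ with $q_j\le\tau$ is preceded by fewer than $\lfloor v_l\tau\rfloor$ negatives. The row thus contributes at most $S'_{\lfloor v_l\tau\rfloor}\le v_l\tau\sup_mS'_m/m$ to $V(\tau)$.

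The increments of $S'$ are geometric with mean $e^\eta$. Keep each positive independently with probability $e^{-\eta}$. The increments become geometric with mean one, so we obtain a copy of $S$ with $\E(S_m\mid S')=e^{-\eta}S'_m$. Jensen's inequality gives $\E\sup_mS'_m/m\le e^\eta\kappa$. Now sum over the rows.
\end{proof}

\paragraph{Step 1: containment.}
Let $\tau\ge m_1=2\times10^6\Delta$ satisfy \eqref{eq:main}, and choose $i$ with $m_i\le\tau\le4m_i$. Then $i\le p$ because $\tau\le p$. Also $2^{-i}\le2\sqrt{\Delta/(\epsilon\tau)}$, so
\[
(1+2^{-i})/\lambda_i\le1+1.001\cdot2^{-i}\le\min\bigl\{1.93,\,1+1500\sqrt{\Delta/\tau}\bigr\}.
\]
It follows that $\tau+2^{-i}m_i\xi_i\le\min\{\lambda_i\alpha R(\tau),5m_i\}$, so $\tau_i\ge\tau$ and $I\ge i$. If $I>i$, then $\tau_I\ge m_{i+1}\ge\tau$ as well.

For row scores and $\tau<m_1$, the minimum in \eqref{eq:main} equals $1.93$, so \eqref{eq:main} implies $\tau\le\tau_0$. The output cutoff is either $\tau_0$ or at least $m_1$, and hence is at least $\tau$.

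\paragraph{Step 2: stability.}
Note that $2^{-i}m_i=\Delta/\epsilon_i$, and allow any real $u$ in the definition of $\tau_i(W,u)$. If $\tau$ satisfies the defining inequality for $(W,u)$, then by \eqref{eq:stable}, $\tau+\Delta$ satisfies it for $(W^k,u-2\epsilon_i)$. The same holds with $W$ and $W^k$ exchanged. Therefore
\begin{equation}\label{eq:sandwich}
\tau_i(W,u+2\epsilon_i)\le\tau_i(W^k,u)\le\tau_i(W,u-2\epsilon_i).
\end{equation}
The function $\tau_i(W,\cdot)$ is nonincreasing. It is positive exactly on a half-line $(-\infty,u_i(W)]$, and \eqref{eq:sandwich} gives $|u_i(W^k)-u_i(W)|\le2\epsilon_i$. Put
\[
Q_i(W)=\PP(\tau_i=0\mid W)=\min\{1,(1-u_i(W))_+\}^2,\qquad\widetilde Q_i=Q_i+4\epsilon_i .
\]
On $[0,1]$, the derivative of $y^2$ is at most $2$, and that of $\log(y^2+4\epsilon_i)$ is at most $1/(2\sqrt{\epsilon_i})$. Hence
\begin{equation}\label{eq:Q}
Q_i(W^k)\le\widetilde Q_i(W),\qquad\widetilde Q_i(W^k)\le e^{\sqrt{\epsilon_i}}\,\widetilde Q_i(W).
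\end{equation}

\paragraph{Step 3: the contribution of scale $i\ge1$.}
If $\tau_i>0$, then $R(\tau_i)\ge\tau_i/(\alpha\lambda_i)$. Integrate out $\xi_r$ for $r>i$, apply \eqref{eq:transfer} with $\xi_i$ fixed, and use \eqref{eq:Q}. This gives
\[
\E\{\FDP\cdot\I(I=i)\}\le\alpha\lambda_i\,\E\Bigl\{\Sigma_i\prod_{r>i}\widetilde Q_r(W)\Bigr\},\qquad
\Sigma_i=\sum_j\frac{\I\{q_j^*\le\tau_i(W^{k(j)},\xi_i)\}}{\tau_i(W^{k(j)},\xi_i)} .
\]
Let $\tau^\pm=\tau_i(W,\xi_i\mp2\epsilon_i)$. By \eqref{eq:sandwich}, every nonzero denominator in $\Sigma_i$ lies in $[\tau^-\vee m_i,\ \tau^+\wedge5m_i]$. So \eqref{eq:harmonic} with $h(s)=s$ gives
\[
\Sigma_i\le\I(\tau^+>0)+\int_{m_i}^{5m_i}\I(\tau^-\le s<\tau^+)\frac{ds}{s}.
\]
The density of $\xi_i$ is at most $2$, so $\PP(\tau^+>0\mid W)\le1-Q_i+4\epsilon_i$. For fixed $W$ and $s$, the event in the integral confines $\xi_i$ to an interval of length $4\epsilon_i$, and so has probability at most $8\epsilon_i$. Since $4+8\log5<17$,
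\begin{equation}\label{eq:scale}
\E\{\FDP\cdot\I(I=i)\}\le\alpha\,\E\Bigl\{\lambda_i(1-Q_i+17\epsilon_i)\prod_{r>i}\widetilde Q_r\Bigr\}.
\end{equation}

\paragraph{Step 4: the contribution of $I=0$.}
For row scores, $\FDP\le(\alpha/1.93)\sup_\tau V(\tau)/\tau$ on $\{I=0\}$. Also $\PP(I=0\mid W)\le\prod_r\widetilde Q_r$. By \eqref{eq:Q}, Lemma \ref{lem:tilt} applies to this product with $\eta=\sqrt\epsilon/(\sqrt2-1)<0.0035$. Lemma \ref{lem:kappa} gives $\log(1.93/\kappa)>0.0036$, so $e^\eta\kappa/1.93<e^{-21\epsilon}=\lambda_1$. Thus
\begin{equation}\label{eq:base}
\E\{\FDP\cdot\I(I=0)\}\le\alpha\,\E\Bigl\{\lambda_1\prod_{r\ge1}\widetilde Q_r\Bigr\}.
\end{equation}
For other scores the left side is zero, so \eqref{eq:base} still holds.

\paragraph{Step 5: summing the scales.}
Define $A_0=\lambda_1$ and $A_i=\lambda_i(1-Q_i+17\epsilon_i)+\widetilde Q_iA_{i-1}$. Adding \eqref{eq:scale} over $i$ to \eqref{eq:base} gives $\FDR\le\alpha\E A_p$. If $A_{i-1}\le\lambda_i$, then
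\[
A_i\le\lambda_i(1+21\epsilon_i)\le e^{-21\epsilon_i}=\lambda_{i+1}.
\]
By induction $A_p\le1$, and so $\FDR\le\alpha$. \qed

\section{Proof of Theorem \ref{thm:simple}}\label{app:simple}

The containment follows from $x(\tau)-\tau=\{\alpha R(\tau)-\tau\}/(1+\alpha)$, together with the fact that $x(\tau)$ lies between $\tau$ and $\alpha R(\tau)$. We turn to the FDR.

For $z\ge0$, the function $H(s,z)$ is nondecreasing in $s$, nonincreasing in $z$, and at most $s$. Let $\widehat x(W,z)$ be the value of $x(\widehat\tau)$ when $Z=z$. It is nonincreasing in $z$ and vanishes for large $z$. Since $\widehat\tau\le H(\widehat x,z)\le\widehat x$, we have $\alpha R(\widehat\tau)\ge\widehat x$.

Put $x_k(z)=\widehat x(W^k,z)$, $x_-=\min_kx_k$ and $x_+=\max_kx_k$. Let $\Lambda(s,z)=H(s,z)/s$, with $\Lambda(0,z)=0$. By \eqref{eq:transfer} and \eqref{eq:harmonic},
\begin{equation}\label{eq:two}
\frac{\FDR}{\alpha}\le\E\Bigl[\Lambda(x_+(Z),Z)+\int_0^\infty\Lambda(s,Z)\,\I\{x_-(Z)\le s<x_+(Z)\}\frac{ds}{s}\Bigr].
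\end{equation}
We fix $W$ and bound the expectation over $Z$ by one. Let $f$ be the standard normal density. Write $\theta=\theta(s)=\sqrt{5\Delta/s}$ and $z_s=\sup\{z\ge0:x_+(z)>s\}$, with $\sup\emptyset=0$. Note that $\Lambda(s,z)=(1-\theta z-0.6\theta^2)_+$.

\paragraph{The first term.}
We have $\Lambda(s,z)\le F(s,z):=\exp(-\theta z-\theta^2/2)$, and $F$ increases from $0$ to $1$ as $s$ goes from $0$ to $\infty$. Also $f(z)\,\partial_sF=\frac{\theta}{2s}(z+\theta)f(z+\theta)$. Since $Z>z_s$ implies $x_+(Z)\le s$,
\begin{equation}\label{eq:first}
\E\Lambda(x_+(Z),Z)\le1-\int_0^\infty\E\{\partial_sF(s,Z)\I(Z>z_s)\}\,ds=1-\int_0^\infty\theta f(z_s+\theta)\frac{ds}{s}.
\end{equation}

\paragraph{The second term.}
Suppose that $s'=x_k(z)>s$ and $0\le z'\le z-0.4\theta(s)$. Let $\tau>0$ be the cutoff selected for $(W^k,z)$. For every $k'$, two applications of \eqref{eq:stable} give $x(\tau+2\Delta;W^{k'})\ge s'$. Moreover,
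\[
H(s',z')\ge H(s',z)+0.4\theta(s)\sqrt{5\Delta s'}\ge\tau+2\Delta .
\]
So $\tau+2\Delta$ is feasible for $(W^{k'},z')$, and $x_-(z')\ge s'>s$.

Consequently, the indicator in \eqref{eq:two} vanishes unless $z_s-0.4\theta\le Z\le z_s$. For $z\ge0$ in this interval, put $w=\theta z+0.6\theta^2$. Then
\[
\frac{\Lambda(s,z)f(z)}{f(z_s+\theta)}\le(1-w)_+e^{1.4\theta z+0.98\theta^2}\le(1-w)_+e^{5w/3}\le0.6e^{2/3}<1.25 .
\]
As $Z$ has density $2f$, the second term of \eqref{eq:two} has expectation at most
\[
\int_0^\infty0.4\theta\cdot2\cdot1.25\,f(z_s+\theta)\frac{ds}{s}=\int_0^\infty\theta f(z_s+\theta)\frac{ds}{s}.
\]
Adding \eqref{eq:first} completes the proof. \qed

\end{document}
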